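# Noise Reveals the Hidden Layers: Identifiability of Additive Noise Cascades at Any Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper develops an identification theory for additive noise cascades, in which unknown nonlinear layers alternate with independent perturbations and only the input and output are observed. Such models describe stochastic neural networks and causal effects transmitted through hidden mediators. Without noise, the layers cannot in general be separated. We show that with noise, the output laws over an arbitrarily small range of inputs determine the depth, every layer and every noise distribution, up to affine relabelling of the hidden units. This holds for scalar Gaussian chains with arbitrary monotone nonlinear layers, and for constant-width networks with unknown saturating activations and nonparametric noise. We also settle the identifiability of the causal direction for Gaussian cascades with piecewise monotone layers: whatever the number of mediators, a backward cascade exists only if the observed pair is jointly Gaussian. No genericity condition is used. The main tool is a rigidity theorem, by which a hidden unit has only one coordinate system, up to affine maps, in which its noise is additive.

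*Keywords and phrases:* Causal discovery, extrapolation, hidden mediators, identifiability, pre-post-additive noise model, stochastic neural networks.

## 1 Introduction

### 1.1 Overview

Many generative models alternate between transforming a state and perturbing it. Starting from $Z_0=X$, they compute

$$Z_\ell=g_\ell(Z_{\ell-1})+\eta_\ell,\quad \ell=1,\dots,L,\qquad Y=Z_L. \tag{1.1}$$

We call (1.1) a *cascade*. This is the architecture of nonlinear Gaussian belief networks (Frey and Hinton, 1999) and deep latent Gaussian models (Rezende et al., 2014). Cai et al. (2019) proposed it as a model of a cause acting through unmeasured mediators.

We study two questions about a cascade whose intermediate states are never observed. Does the law of $(X,Y)$ determine the depth and the individual layers? Does it determine that the cascade runs from $X$ to $Y$?

### 1.2 Motivation

Both questions concern whether a fitted model can be interpreted. If different cascades explain the same data, their hidden units need not correspond, and they may disagree about interventions. In causal discovery, moreover, the usual additive noise model is not closed under composition. One omitted mediator can invalidate its guarantees.

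A positive answer may seem unlikely, since a noiseless scalar chain is a single function with infinitely many factorizations. The perturbations change this in two ways. They carry each layer's input beyond the range of the preceding layer, so that the whole layer affects the data. A Gaussian component also makes the distribution function of each hidden unit an entire function. We show that no nonlinear change of coordinates preserves this property for all inputs at once.

### 1.3 Related works

Special cases of (1.1) include the following.

1. *Post-additive noise:* $Y=g(X)+\eta$. The causal direction is identifiable outside a short list of exceptions (Hoyer et al., 2009; Zhang and Hyvärinen, 2009).
2. *Pre-additive noise:* $Y=g(X+\eta)$. Shen and Meinshausen (2025) establish extrapolation for monotone $g$, and Šola et al. (2026) extend the approach to interactions.
3. *Pre-post-additive noise:* $Y=g(X+\eta_1)+\eta_2$. This is regression with Berkson error, treated parametrically by Wang (2004) and with an instrument by Schennach (2013).

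For general depth, Cai et al. (2019) derive a Fourier identity that a backward model must satisfy, and examine the linear Gaussian and mediator-free cases. Meier et al. (2025) develop a discovery method for the same setting. To our knowledge, it has remained open which cascades are reversible, and whether their layers are identifiable.

In representation learning, existing results identify a decoder as a single map, with the observation noise absent or of known law (Khemakhem et al., 2020; Kivva et al., 2022; von Kügelgen et al., 2025). Kong et al. (2023) identify latent hierarchies using pure children, which chains and dense networks do not supply in the required number. Fefferman (1994) recovers the weights of generic noiseless networks with a known activation.

We remove an unknown output noise by adapting the entire-function argument of Gassiat et al. (2022), which Hälvä et al. (2021) brought to nonlinear ICA. Our continuation lemma is related to the theory of common factors of entire functions (Eremenko and Rubel, 1997).

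### 1.4 Contribution and organization

We identify every layer of a cascade of unknown depth, without parametric layers, instruments or measurements of hidden units. We also characterize the reversible Gaussian cascades. For nonparametric noise with a Gaussian component, we show that a single non-Gaussian marginal already determines the causal direction.

Section 2 describes the models. Section 3 states the results and shows why their assumptions are needed. Section 4 concludes. All proofs are in the Supplement.

## 2 Methodology

### 2.1 Models and training

In (1.1), the input ranges over a set $\mathcal X$, the hidden states lie in $\mathbb R^d$, and $Y\in\mathbb R^D$. The variables $X,\eta_1,\dots,\eta_L$ are independent. We write $P_x$ for the law of $Y$ at input $x$, and $\mathbb E_x$ for expectation at that input. Tildes mark a competing cascade, whose depth and hidden width may differ.

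A class of cascades indexed by $\theta$ can be trained on i.i.d. observations by minimizing a kernel score (Gneiting and Raftery, 2007),

$$\frac1n\sum_{j=1}^n\Big\{\mathbb E\,\kappa(V_j,V_j')-2\,\mathbb E\,\kappa(V_j,Y_j)\Big\},\qquad \kappa(y,y')=e^{-\|y-y'\|^2}. \tag{2.1}$$

Here the expectations are over independent draws $V_j,V_j'$ from $P_{\theta,X_j}$. At the population level this recovers the laws $P_x$. Our question is what else it recovers.

### 2.2 Perturbations

**Definition 1 (Admissible noise and regular cascades).** A noise is *admissible* if its characteristic function has no real zeros and its law is $N(0,\sigma^2I)*\xi$ for some $\sigma>0$ and some probability law $\xi$. A cascade is *regular* if all its noises are admissible, $g_2,\dots,g_L$ are continuous, and the range of every layer has nonempty interior.

The variance $\sigma^2$ is unknown and may be arbitrarily small, and $\xi$ needs no moments. For example, $\xi$ may be any infinitely divisible law, or any law with an atom of mass above $1/2$.

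## 3 Theoretical analysis

We establish four properties.

- **Rigidity** (Theorem 1): a perturbed unit admits only affine reparametrizations.
- **Identifiability** (Theorems 2 and 3): the output laws determine the depth, layers and noises.
- **Extrapolability** (Corollary 1): they determine the effect of any intervention on a hidden layer.
- **Irreversibility** (Theorem 4): hidden mediators do not conceal the causal direction.

### 3.1 Definition and basic properties

A *relabelling* of $\mathbb R^d$ is an affine map whose matrix is a permutation matrix times an invertible diagonal matrix.

**Definition 2 (Equivalence and conjugacy).** Two cascades are *equivalent* if $P_x=\tilde P_x$ for all $x\in\mathcal X$. They are *conjugate* if they have the same depth and hidden width and, for $\ell=1,\dots,L$,

$$\tilde g_\ell\circ T_{\ell-1}=T_\ell\circ g_\ell+c_\ell,\qquad \tilde\eta_\ell\overset d=S_\ell\eta_\ell-c_\ell .$$

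Here $T_0$ and $T_L$ are identity maps, $T_1,\dots,T_{L-1}$ are relabellings, $S_\ell$ is the linear part of $T_\ell$, and the $c_\ell$ are constant vectors.

Conjugate cascades are equivalent, so identification up to conjugacy is the most one can ask for. The following property underlies the converse.

**Theorem 1 (Rigidity).** *Let $Z$ and $\tilde Z$ be coordinates of the outputs of two regular cascades on $\mathcal X$. If a homeomorphism $h$ of $\mathbb R$ satisfies $h(Z)\overset d=\tilde Z$ at every input, then $h$ is affine.*

At a single input, any two positive densities are related by a monotone map. The content of Theorem 1 is that one nonlinear map cannot serve all inputs. The proof extends $h$ and $h^{-1}$ to the complex plane, whose only holomorphic automorphisms are affine.

### 3.2 Identification and extrapolation guarantees

**Assumption 1.** The set $g_1(\mathcal X)$ has nonempty interior.

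The first layer is otherwise arbitrary. It may be a many-to-one function of a high-dimensional input, and its range may be arbitrarily small.

**Assumption 2 (Gaussian chain).** We have $d=D=1$, and all noises are nondegenerate Gaussian. The layers $g_2,\dots,g_L$ are continuous, strictly monotone and not affine.

**Theorem 2 (Identifiability of chains).** *Equivalent cascades satisfying Assumptions 1 and 2 are conjugate.*

Excluding affine layers loses nothing, because such a layer merges with its predecessor. Theorem 2 therefore identifies the number of nonlinear steps and each mechanism $g_2,\dots,g_L$ on the whole real line. It requires no smoothness or growth condition.

We next allow wide layers and nonparametric noise.

**Assumption 3 (Saturating network).** For $\ell\ge2$, $g_\ell(z)=W_\ell\,a_\ell(z)$, where $W_\ell$ has rank $d$ and $a_\ell$ applies a bounded, continuous, strictly monotone function to each coordinate. The noises $\eta_1,\dots,\eta_{L-1}$ are admissible.

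Each unit may have its own unknown activation, and biases are absorbed into the noises. The coordinates of a noise may be dependent. The output noise $\eta_L$ is unrestricted.

**Theorem 3 (Identifiability of networks).** *Equivalent cascades satisfying Assumptions 1 and 3 are conjugate.*

Conjugacy immediately gives predictions in conditions that were never observed.

**Corollary 1 (Extrapolability).** *In the setting of Theorem 2 or 3, for every $1\le\ell<L$ and $z\in\mathbb R^d$, the interventions $Z_\ell=z$ and $\tilde Z_\ell=T_\ell z$ give the same output law. If $\mathcal X\subset\mathbb R^p$ has nonempty interior and both first layers are affine, then also $P_x=\tilde P_x$ for all $x\in\mathbb R^p$.*

Identification also makes the training procedure consistent.

**Proposition 1 (Consistency).** *Let $\mathcal X\subset\mathbb R^p$ be the support of $X$. Let a compact metric space $\Theta$ index cascades with continuous first layers, all satisfying the assumptions of Theorem 2 or all satisfying those of Theorem 3. Suppose that $\theta\mapsto P_{\theta,x}$ is weakly continuous for each $x$, and that the data come from $\theta_0\in\Theta$. Then, almost surely, every limit point of minimizers of (2.1) is conjugate to $\theta_0$.*

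### 3.3 Direction of the cascade

Now let all variables be scalar, and all layers be continuous nonconstant functions on $\mathbb R$. A law of $(X,Y)$ is *reversible* if it is generated both by a cascade from $X$ to $Y$ and by a cascade from $Y$ to $X$. The two depths are arbitrary, and the layers need not be monotone.

**Theorem 4 (Irreversibility).**

1. *If a law is reversible with admissible noises, then $X$ and $Y$ are each Gaussian, and both first layers are affine.*
2. *If, in addition, all noises are Gaussian and every layer consists of finitely many strictly monotone pieces, then $(X,Y)$ is jointly Gaussian.*

Every nondegenerate Gaussian pair with nonzero correlation is reversible at depth one, so part 2 is an exact characterization. Part 1 also applies to diffusion models. If $Y$ is non-Gaussian data $X$ plus Gaussian noise, no finite sequence of continuous denoising steps with additive nondegenerate Gaussian noise samples exactly from the law of $X$ given $Y$.

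We close with examples showing the role of the assumptions.

**Proposition 2 (Limits of the guarantees).**

1. *Theorem 2 fails without monotonicity.*
2. *Theorem 2 fails for general admissible noise, and Theorem 3 fails for unbounded activations.*
3. *Without the noise assumptions, two models $Y=g(X+\eta_1)+\eta_2$, with $g$ an increasing diffeomorphism and $\eta_1$ of full support, can agree on a half-line of inputs and disagree elsewhere.*
4. *Theorem 4(1) fails if the Gaussian component in Definition 1 is replaced by the requirement that the density be entire.*

## 4 Concluding remarks

Perturbing each layer makes a deep model identifiable from its endpoints, even when its noiseless counterpart is not. Several questions remain. Theorem 3 uses constant hidden width and coordinatewise activations, and we have not proved an analogue of Theorem 1 for general maps of $\mathbb R^d$. For non-Gaussian noise, Theorem 4 leaves open the case of two Gaussian marginals with affine first layers. Finally, our guarantees are qualitative: we give no convergence rates.

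# Supplement

## S1 Additional results

We use Liouville's theorem, Picard's little theorem and the following classical facts.

- **Wiener.** If $p\in L^1(\mathbb R^d)$ has a nowhere vanishing Fourier transform, its translates span a dense subspace of $L^1$.
- **Radó.** A continuous function on a planar domain that is holomorphic off its zero set is holomorphic.
- **Hadamard.** A zero-free entire function of order at most $\rho$ is the exponential of a polynomial of degree at most $\rho$. An entire quotient of entire functions of order at most $\rho$ has order at most $\rho$.
- **Phragmén–Lindelöf.** A nonconstant entire function bounded on $\mathbb R$ has order at least one.
- **Pólya (1926).** If $r,\varphi$ are entire and $r\circ\varphi$ has finite order, then $\varphi$ is a polynomial or $r$ has order zero.

Meromorphic functions are regarded as maps into the Riemann sphere. A family *separates points* if, for any two distinct points, some member takes different values at them.

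**Lemma S1 (Completeness and separation).** *Let $Z$ be the output of a regular cascade.*

1. *If $w$ is bounded and measurable and $\mathbb E_xw(Z)=0$ for all $x$, then $w=0$ almost everywhere.*
2. *The density $q_x$ of a fixed coordinate of $Z$ is positive and extends to an entire function, with $|q_x(u+iv)|\le Ce^{cv^2}$ uniformly in $x$. For distinct $z_1,\dots,z_m\in\mathbb C$, the functions $x\mapsto q_x(z_j)$ are linearly independent.*
3. *The corresponding distribution functions $F_x$ extend to entire functions that separate the points of $\mathbb C$.*

**Lemma S2 (Continuation).** *Let $(f_i)$ and $(k_i)$ be families of meromorphic functions on $\mathbb C$, where $(f_i)$ separates points. Suppose that $f_i\circ h=k_i$ for all $i$ on an open real interval $J$, where $h:J\to\mathbb R$ is continuous and injective. Then $h$ extends to a meromorphic function $\varphi$ on $\mathbb C$, and $f_i\circ\varphi=k_i$ off the poles of $\varphi$.*

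**Lemma S3 (Gaussian marginal).** *Let $Y$ have a positive continuous density $p_Y$ on $\mathbb R$, and let $Z$ be the output of a regular scalar cascade with input $Y$ and continuous first layer. Write $r_y(z)=p_Y(y)q_y(z)/p_Z(z)$ for the conditional density of $Y$ given $Z=z$. Suppose that*

$$r_y(z)=k_y(G(z))\qquad(y\in\mathbb R,\ z\in I),$$

*where $I$ is an open interval, $G:I\to\mathbb R$ is continuous, and each $k_y$ is entire. Then $Z$ is Gaussian. Moreover, there is an entire $\varphi$ with $\varphi\circ G=\mathrm{id}$ on $I$ and $r_y\circ\varphi=k_y$ on $\mathbb C$ for all $y$.*

## S2 Proofs of lemmas

**Proof of Lemma S1.** An admissible noise has a bounded positive density $p$. Its Gaussian component makes $p$ entire, with $|p(u+iv)|\le e^{\|v\|^2/(2\sigma^2)}p(u)$. Hence, for bounded $w$, the function $Aw(z)=\int w(t)p(t-z)\,dt$ is entire and

$$|Aw(u+iv)|\le\|w\|_\infty\, e^{\|v\|^2/(2\sigma^2)}. \tag{S1}$$

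For part 1, we use induction on $L$, with $p$ the density of $\eta_L$. The hypothesis reads $\mathbb E_x(Aw)(g_L(Z_{L-1}))=0$. If $L=1$, this says that $Aw$ vanishes on the range of $g_L$. If $L>1$, the induction hypothesis gives the same conclusion, since $(Aw)\circ g_L$ is bounded and continuous. The range has nonempty interior, so $Aw\equiv0$. Wiener's theorem gives $w=0$ almost everywhere.

For part 2, split off half of the Gaussian component of $\eta_L$. The coordinate becomes $V+N(0,s^2)$, where $V$ is a coordinate of the output of another regular cascade. With $\gamma$ the $N(0,s^2)$ density, we have $q_x(z)=\mathbb E_x\gamma(z-V)$. This gives positivity, the extension and the bound.

If $\sum_jb_jq_x(z_j)=0$ for all $x$, part 1 gives $\sum_jb_j\gamma(z_j-u)=0$ for all real $u$. The exponentials $u\mapsto e^{z_ju/s^2}$ are linearly independent, so every $b_j$ is zero.

For part 3, extend $F_x$ as a primitive of $q_x$. If $F_x(z)=F_x(z')$ for all $x$, part 1 shows that the bounded continuous function $u\mapsto\int_z^{z'}\gamma(t-u)\,dt$ vanishes. Differentiating gives $\gamma(z-u)=\gamma(z'-u)$ for all $u$, so $z=z'$. ∎

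**Proof of Lemma S2.** Fix a nonconstant member $f$ of $(f_i)$. The corresponding member $k$ of $(k_i)$ is also nonconstant. Let $E$ be the closed discrete set of points where $k$ is not locally injective.

A *local solution* is a meromorphic function $\varphi$ on a domain such that $f_i\circ\varphi=k_i$ off its poles, for all $i$. By separation, local solutions agree where their domains overlap. Let $\Omega$ be the open set of points of $\mathbb C\setminus E$ near which a local solution exists.

*Step 1: $\Omega$ is nonempty.* Choose $u\in J\setminus E$ such that $f$ is locally injective at $h(u)$. Using the local inverse there, $f^{-1}\circ k$ is holomorphic near $u$ and agrees with $h$ on a real neighbourhood of $u$. By the identity theorem, it is a local solution.

*Step 2: $\Omega$ is closed in $\mathbb C\setminus E$.* Let $u_0\in\overline\Omega\setminus E$. Choose a neighbourhood $N$ of $u_0$ that $k$ maps conformally onto an open spherical disc $B$. Take $B$ small enough that $f(c)\notin\overline B$ for some $c\in\mathbb C$.

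There are a point $u_1\in N$ and a local solution $\varphi$ that is finite at $u_1$. Let $T$ be the component of $f^{-1}(B)$ containing $\varphi(u_1)$, and define

$$\psi=(k|_N)^{-1}\circ f:T\to N.$$

Near $u_1$ we have $\psi\circ\varphi=\mathrm{id}$. Hence $k_i\circ\psi=f_i$ near $\varphi(u_1)$, and therefore throughout $T$, for every $i$. Since $(f_i)$ separates points, $\psi$ is injective. Its inverse $\chi$, defined on the open set $\psi(T)$, satisfies $f_i\circ\chi=k_i$.

Suppose $v_n\in\psi(T)$ converges to $v\in N\setminus\psi(T)$. We claim that $\chi(v_n)\to\infty$. Otherwise a subsequence converges to some $w\in\overline T$ with $f(w)=k(v)\in B$. Then $w\in T$ and $\psi(w)=v$, a contradiction.

Define $\omega=1/(\chi-c)$ on $\psi(T)$, and $\omega=0$ on the rest of $N$. By the claim, $\omega$ is continuous, and by Radó's theorem it is holomorphic. Thus $c+1/\omega$ is a local solution on $N$, and $u_0\in\Omega$.

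*Step 3: the points of $E$.* Since $\mathbb C\setminus E$ is connected, the local solutions form one meromorphic function $\varphi$ on it. The cluster set of $\varphi$ at $u_0\in E$ is a connected subset of the sphere. Any finite cluster value $w$ satisfies $f_i(w)=k_i(u_0)$ for all $i$, so there is at most one. The cluster set is therefore a single point, and $\varphi$ extends meromorphically across $u_0$.

Finally, separation and continuity give $\varphi=h$ on all of $J$. ∎

**Proof of Lemma S3.** By Lemma S1(2), for $z\ne z'$ there are $y,y'$ with

$$q_y(z)q_{y'}(z')\ne q_y(z')q_{y'}(z).$$

Hence the meromorphic ratios $r_y/r_{y'}$ separate points. In particular, $G$ is injective. Apply Lemma S2 to these ratios, the ratios $k_y/k_{y'}$ and $h=G^{-1}$. We obtain a nonconstant meromorphic $\varphi$ with $\varphi\circ G=\mathrm{id}$ on $I$. By the identity theorem, $r_y\circ\varphi=k_y$ off the poles of $\varphi$.

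The mixture $p_Z=\int q_y\,p_Y(y)\,dy$ is entire of order at most two. At any zero of $p_Z$, some $q_y$ is nonzero, so that $r_y$ has a pole. As $k_y$ is entire, $\varphi$ omits every zero of $p_Z$. By Picard's theorem, there are at most two such points.

Suppose that $\varphi$ has a pole. It maps a small neighbourhood of the pole onto a neighbourhood of infinity, so each $r_y$ is bounded near infinity. Let $\Pi$ be a polynomial with the same zeros and multiplicities as $p_Z$. Then each $\Pi r_y$ is a polynomial of degree at most $\deg\Pi$. The $q_y$ thus span a finite-dimensional space, contradicting Lemma S1(2) for large $m$.

Therefore $\varphi$ is entire and omits at most one finite value. The zeros of $p_Z$ are nonreal and occur in conjugate pairs, so there are none. By Hadamard's theorem, $p_Z$ is the exponential of a quadratic. Being a probability density, it is Gaussian. ∎

## S3 Proofs of theorems

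**Proof of Theorem 1.** Changing the sign of $\tilde Z$ preserves regularity, so we may assume that $h$ is increasing. Then $\tilde F_x\circ h=F_x$ on $\mathbb R$ for all $x$. By Lemmas S1(3) and S2, $h$ extends meromorphically to $\mathbb C$.

At a pole of this extension, $F_x$ is locally bounded, which would make $\tilde F_x$ bounded near infinity. This contradicts Liouville's theorem, so the extension is entire. The same argument applies to $h^{-1}$. By the identity theorem, the two extensions are inverse to each other. Hence $h$ is the restriction of an automorphism of $\mathbb C$, and is affine. ∎

**Proof of Theorem 2.** Absorb the noise means into the layers, and use induction on $L+\tilde L$. Put $U=g_L(Z_{L-1})$ and $\tilde U=\tilde g_{\tilde L}(\tilde Z_{\tilde L-1})$. Let $\sigma^2$ and $\tilde\sigma^2$ be the variances of the last noises.

Suppose $\sigma>\tilde\sigma$. Dividing characteristic functions gives, at every input,

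$$\tilde U\overset d=U+N(0,\sigma^2-\tilde\sigma^2).$$

The right side is the output of a regular cascade and has a positive density. Hence $\tilde L\ge2$, and $\tilde g_{\tilde L}$ is onto, so it is a homeomorphism. Theorem 1 makes it affine, contrary to Assumption 2. By symmetry $\sigma=\tilde\sigma$, and $U\overset d=\tilde U$ at every input.

The variable $U$ is deterministic exactly when $L=1$. In that case $\tilde L=1$ and $g_1=\tilde g_1$, as required.

Otherwise both depths are at least two. Comparing supports shows that the last layers have the same range. Thus $T_{L-1}=\tilde g_{\tilde L}^{-1}\circ g_L$ is a homeomorphism of $\mathbb R$, and $T_{L-1}(Z_{L-1})\overset d=\tilde Z_{\tilde L-1}$ at every input. By Theorem 1, it is affine. The shorter cascades with these two outputs are equivalent and satisfy Assumptions 1 and 2. The induction hypothesis completes the proof. ∎

**Proof of Theorem 3.** We use the same induction, with $U$ and $\tilde U$ as above.

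*Step 1: the output noise.* At each input, $U$ is bounded. Hence $\psi_x(t)=\mathbb E_xe^{it\cdot U}$ is entire of exponential type on $\mathbb C^D$. These functions have no common zero. This is clear for $L=1$. For $L\ge2$, it follows by applying Lemma S1(1) to $Z_{L-1}$ and the bounded, nowhere vanishing function $e^{it\cdot g_L}$. The same holds for the $\tilde\psi_x$.

Let $\phi$ and $\tilde\phi$ be the characteristic functions of the output noises. Equivalence gives $\phi\psi_x=\tilde\phi\tilde\psi_x$ on $\mathbb R^D$. Since $\phi\tilde\phi\ne0$ near the origin,

$$\psi_x\tilde\psi_{x'}=\psi_{x'}\tilde\psi_x$$

there, and hence on $\mathbb C^D$. The quotients $\tilde\psi_x/\psi_x$, each taken where its denominator is nonzero, therefore define one zero-free entire function $b$ with $b(0)=1$.

On every complex line through the origin, $b$ has order at most one. By Hadamard's theorem, $\log b$ is linear on each such line, so its Taylor series has only a linear term. Since $b(-t)=\overline{b(t)}$ for real $t$, we obtain $b(t)=e^{ic\cdot t}$ with $c\in\mathbb R^D$. Thus $\tilde U\overset d=U+c$ at every input. As the $\psi_x$ have no common zero, also $\tilde\eta_{\tilde L}\overset d=\eta_L-c$.

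*Step 2: the weights.* If either depth is one, both $U$ and $\tilde U$ are deterministic and we are done. Otherwise, write the last layers as $Wa$ and $\tilde W\tilde a$. The supports of $a(Z_{L-1})$ and $\tilde a(\tilde Z_{\tilde L-1})$ are compact boxes $Q$ and $\tilde Q$, and

$$\tilde W\tilde Q=WQ+c.$$

Comparing dimensions gives $d=\tilde d$. The equation $\tilde WM(u)=Wu+c$ defines an affine bijection $M$ carrying $Q$ onto $\tilde Q$. It carries edges to edges, so it is a relabelling.

*Step 3: the activations.* The map $T_{L-1}=\tilde a^{-1}\circ M\circ a$ permutes the coordinates and applies a homeomorphism of $\mathbb R$ to each. It satisfies

$$\tilde g_{\tilde L}\circ T_{L-1}=g_L+c,\qquad T_{L-1}(Z_{L-1})\overset d=\tilde Z_{\tilde L-1}$$

at every input. Both truncated cascades are regular. Theorem 1, applied to each coordinate, shows that $T_{L-1}$ is a relabelling. Invertible affine maps preserve admissibility, so the induction hypothesis applies to the shorter cascades with these two outputs. ∎

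**Proof of Theorem 4.** Tildes now refer to the backward cascade.

*Part 1.* Each of $X$ and $Y$ is the output of a regular cascade, so it has a positive continuous density. Let $k_y(u)$ be the density of the forward output at $y$ when $g_1(X)$ is replaced by $u$.

If $L=1$, then $k_y(u)$ is the density of $\eta_1$ at $y-u$. If $L\ge2$, then $k_y(u)=\mathbb E\,w_y(u+\eta_1)$, where $w_y(z)$ is the bounded conditional density of $Y$ given $Z_1=z$. By (S1) and the bound preceding it, $k_y$ is in either case entire, of order at most two, and bounded on $\mathbb R$.

Let $r_y(x)$ be the conditional density of $Y$ given $X=x$, computed from the backward cascade. Both $r_y(x)$ and $k_y(g_1(x))$ are jointly continuous versions of the same density, so they coincide. By Lemma S3, $X$ is Gaussian, and there is an entire $\varphi$ with

$$r_y\circ\varphi=k_y,\qquad \varphi\circ g_1=\mathrm{id}\ \text{ on }\mathbb R.$$

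Each $r_y$ is now entire and bounded on $\mathbb R$. By Lemma S1(2), some $r_y$ is nonconstant, so it has order at least one. Pólya's theorem shows that $\varphi$ is a polynomial. Composition with $\varphi$ multiplies the order by $\deg\varphi$, so $\deg\varphi\le2$. The identity $\varphi\circ g_1=\mathrm{id}$ shows that $\varphi$ has real coefficients and maps $\mathbb R$ onto $\mathbb R$. Its degree is therefore one, and $g_1$ is affine. Exchanging the two cascades gives the remaining claims.

*Part 2.* Centre the noises and use induction on $L+\tilde L$. If either depth is one, part 1 gives the result. Suppose both are at least two.

By part 1, $(X,Z_1)$ is jointly Gaussian, so we may regress $X$ on $Z_1$. Together with the last backward step, this gives two representations:

$$X=U+\tau N,\quad U=aZ_1+b;\qquad\qquad X=V+\tilde\tau\tilde N,\quad V=\tilde g(\tilde Z).$$

Here $a\ne0$, $\tilde g=\tilde g_{\tilde L}$ and $\tilde Z=\tilde Z_{\tilde L-1}$. The standard normal variables $N$ and $\tilde N$ are independent of $(U,Y)$ and $(V,Y)$, respectively. We cancel the smaller Gaussian factor in the characteristic function of $(X,Y)$.

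If $\tilde\tau>\tau$, then

$$(U,Y)\overset d=\big(V+\sqrt{\tilde\tau^2-\tau^2}\,\tilde N,\;Y\big).$$

This law is reversible with depths $L-1$ and $\tilde L$. It is Gaussian by induction, and hence so is $(X,Y)$.

If $\tilde\tau\le\tau$, then

$$(V,Y)\overset d=\big(U+\sqrt{\tau^2-\tilde\tau^2}\,N,\;Y\big).$$

In particular, $V$ is nondegenerate Gaussian. The conditional density of $Y$ given $V=v$ has a jointly continuous version $k^*_y(G(v))$, with $G$ continuous and $k_y^*$ entire:

- For $\tilde\tau<\tau$, it is a Gaussian average of $w_y$, and we take $G=\mathrm{id}$.
- For $\tilde\tau=\tau$, take $G(v)=g_2((v-b)/a)$, and define $k_y^*$ as in part 1, starting from the second layer.

Since $V$ is Gaussian, $\tilde g$ is unbounded above and below. It has finitely many monotone pieces, so for large $t$ the set $I=\{\tilde g>t\}$ is a half-line on which $\tilde g$ is injective. On $I$, conditioning on $\tilde Z$ is the same as conditioning on $V$. The conditional density $r_y^*(z)$ of $Y$ given $\tilde Z=z$ therefore equals $k_y^*(G(\tilde g(z)))$ there. By Lemma S3, $\tilde Z$ is Gaussian and $k_y^*=r_y^*\circ\varphi$ for an entire $\varphi$.

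The tower property now gives, for almost every $v$,

$$\mathbb E\big[r_y^*(\tilde Z)\mid V=v\big]=r_y^*\big(\varphi(G(v))\big)$$

for almost every $y$. The fibres of $\tilde g$ are finite, so the left side is a finite sum, and continuity extends the identity to all $y$. By the linear independence in Lemma S1(2), the conditional law of $\tilde Z$ given $V=v$ is the point mass at $\varphi(G(v))$.

Thus $\varphi\circ G\circ\tilde g$ is the identity almost everywhere, and everywhere by continuity. So $\tilde g$ is injective, hence monotone. It maps one Gaussian law to another, so it is affine. Merging the last two backward layers reduces $\tilde L$ by one, and the induction hypothesis applies. ∎

## S4 Proofs of propositions

**Proof of Proposition 1.** The summands of (2.1) are bounded and continuous in $\theta$. By the uniform law of large numbers on the compact set $\Theta$, almost surely every limit point $\theta$ of empirical minimizers minimizes the expected score. The Gaussian kernel score is strictly proper, so $P_{\theta,x}=P_{\theta_0,x}$ for almost every $x$. Continuity in $x$ extends this to $\mathcal X$. Theorem 2 or 3 applies. ∎

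**Proof of Proposition 2.**

*Part 1.* Take $L=2$, $g_2(z)=z^2$, centred Gaussian noises and $\mathcal X=[-1,1]$. The choices $g_1(x)=x$ and $\tilde g_1(x)=|x|$ give equivalent cascades that are not conjugate.

*Part 2.* Let $g(z)=z+\frac12\sin z$. Let $N_1,N_2$ be standard normal and $B$ be Bernoulli$(1/3)$, all independent. Then

$$g(x+N_1+2\pi B)+N_2=g(x+N_1)+(N_2+2\pi B).$$

All four noises are admissible, but the output noises are not translates of each other.

*Part 3.* Let $\eta$ have density $e^{-|z|}/2$, let $\xi$ be independent and uniform on $\{-1,0,1\}$, and put $m=\mathbb Ee^{\xi}$. Choose an increasing diffeomorphism $h$ with $h(y)>y$ on $(4,5)$ and $h(y)=y$ elsewhere. Define

$$\tilde h(y)=-\log\big(m^{-1}\,\mathbb Ee^{-h(y-\xi)}\big).$$

This is an increasing diffeomorphism equal to the identity outside $(3,6)$. Compare

$$Y=h^{-1}(x+\eta)+\xi,\qquad \tilde Y=\tilde h^{-1}(x+\eta+\xi).$$

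For $y\le3$, both distribution functions equal that of $x+\eta+\xi$. For $y\ge3$ and $x\le2$, both survival functions equal $\frac12e^x\,\mathbb Ee^{-h(y-\xi)}$. Hence the models agree for all $x\le2$.

For $x=7$ and $y\in(3,4)$, with $\xi'$ an independent copy of $\xi$,

$$\frac{\mathbb P(Y\le y)}{\mathbb P(\tilde Y\le y)}=\frac{\mathbb Ee^{h(y-\xi)}\;\mathbb Ee^{-h(y-\xi)}}{m^2}=\frac{\mathbb E\cosh\big(h(y-\xi)-h(y-\xi')\big)}{\mathbb E\cosh(\xi-\xi')}>1,$$

because $h$ fixes $y-1$ and $y$, while $h(y+1)>y+1$.

*Part 4.* We use an exceptional case from Zhang and Hyvärinen (2009). Let $A,B$ be independent standard exponentials, and put $X=\log A$ and $Y=\log(B/A)$. Then

$$Y=-X+\log B,\qquad X=-\log(1+e^Y)+\log(A+B),$$

and $A+B$ is independent of $Y$. Both noises have entire densities, and their characteristic functions $\Gamma(1+it)$ and $\Gamma(2+it)$ have no zeros. Yet $X$ is not Gaussian. ∎
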